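# The price of ill-conditioning in inductive matrix completion with inexact side-information

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive matrix completion (IMC) uses row and column features to complete a low-rank matrix from few entries. For noiseless data, the number of entries needed is free of the condition number $\kappa$ when the features are exact, and also when no features are used. For features that are inexact at level $\delta$, the guarantee of Yang and Ma (2026) asks for a sample size polynomial in $\kappa$. We show that such a dependence is unavoidable if the singular subspaces are to be recovered. For an incoherent $n_1\times n_2$ matrix of fixed rank $r\ge2$, with $n_1\ge n_2$ and effective feature dimension $d$, the minimax sample complexity is, up to logarithmic factors,
$$\min\big\{d(1+\kappa^2\delta^2),\; n_1^{1-1/r}n_2^{1/r}\big\}.$$

Below the second term, no estimator does substantially better than treating the misspecification as noise. Above it, the misspecification can be cancelled and the condition number drops out, even when most rows have never been observed.

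## 1 Introduction

Matrix completion seeks a rank-$r$ matrix $L^\star=U^\star\Sigma^\star V^{\star\top}\in\mathbb R^{n_1\times n_2}$, with $n=n_1\ge n_2$, from the data
$$M=\mathcal P_\Omega(L^\star).$$
Each entry belongs to $\Omega$ independently with probability $p$, so the expected sample size is $m=n_1n_2p$. In *inductive matrix completion* one also knows orthonormal feature matrices $X\in\mathbb R^{n_1\times a_1}$ and $Y\in\mathbb R^{n_2\times a_2}$.

Fix the rank and the incoherence. If the ranges of $X$ and $Y$ contain $U^\star$ and $V^\star$, then $\widetilde O(d)$ entries determine $L^\star$, where $d$ is the effective feature dimension (Chen, 2015). Without features, $O(n\log n)$ entries do (Ding and Chen, 2020). Neither bound involves the condition number $\kappa=\sigma_{\max}/\sigma_{\min}$.

Yang and Ma (2026) allow the features to miss the true subspaces by an angle of order $\delta$. They write
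$$L^\star=L^\star_{\rm proj}+E_{\rm mis},\qquad L^\star_{\rm proj}=P_XL^\star P_Y,$$
and treat $E_{\rm mis}$ as noise. Their Theorem 2 states a relative Frobenius error of $O(\sqrt\kappa\,\delta)$ under conditions that amount to
$$m\gtrsim(\kappa^2+\kappa^3\delta^2)\,d\log n.\tag{1}$$
Condition (1) lets their algorithm locate $L^\star_{\rm proj}$ to within a fraction of $\sigma_{\min}$, and hence find all $r$ latent directions. In noiseless completion, powers of $\kappa$ usually reflect the algorithm or its analysis. This suggests a first question:

> *With inexact side-information, can some estimator find the latent subspaces at the reduced sample size, regardless of the condition number?*

Unlike ordinary noise, $E_{\rm mis}$ has low rank, which leads to a second:

> *At what sample size does it stop being optimal to treat the misspecification as noise?*

We answer the first question negatively, and we answer the second up to logarithmic factors.

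### 1.1 Our Contributions

The answers involve the critical sample size
$$m_c=n_1^{1-1/r}n_2^{1/r},$$
at which the number of rows having at least $r$ observations is of order $n_2$.

**A lower bound for all estimators.** Our main result (Theorem 1) shows that for $m\le c\,m_c$, every estimator of the column space has worst-case error at least of order
$$\min\Big\{1,\ \frac{\kappa\delta}{\log^2n}\sqrt{\frac dm}\Big\}.$$
The observations carry no noise, and the matrix and features are incoherent.

**Matching upper bounds.** Theorem 2 attains subspace error $O(\delta+\kappa\delta\sqrt{d\log n/m})$. It also attains relative Frobenius error $O(\delta)$ from $O(d\log^2n)$ entries, for every $\kappa$. Theorem 3 attains subspace error $O(\delta+\sqrt{m_c\log n/m})$, again for every $\kappa$.

**How far condition (1) can be improved.** For the Frobenius loss, $\kappa$ can be removed altogether. For subspace recovery, $\kappa^2+\kappa^3\delta^2$ can be lowered to $1+\kappa^2\delta^2$ and, up to logarithms, no further until $m$ reaches $m_c$. These statements are statistical: we do not claim that our estimators run in polynomial time.

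### 1.2 Related Work

**Completion with side-information.** Chen (2015) and Zilber and Nadler (2022) give $\kappa$-free guarantees for exact features. Imperfect features are studied, under different models, by Chiang et al. (2015), Eftekhari et al. (2018) and Agarwal et al. (2026). The closest work is that of Yang and Ma (2026), whose model and decomposition we adopt. They argue heuristically that an error of order $\delta$ cannot be avoided, but give no lower bound involving $\kappa$.

**Lower bounds and conditioning.** The lower bound of Candès and Tao (2010) comes from unobserved parts of the matrix and does not depend on $\kappa$. Cai, Lu and You (2026) prove that a factor $\kappa^2$ is necessary for the ordinary spectral initializer, and introduce a multiscale initializer in its place. Our bound applies to every estimator.

**Observation graphs and unbalanced matrices.** Forests and cycles govern rank-one completion (Singer and Cucuringu, 2010; Király and Theran, 2013), and we borrow the propagation of row and column scalings along a tree from that theory. Pimentel-Alarcón et al. (2016) characterize completability through vectors observed in $r+1$ coordinates. For well-conditioned matrices, the subspace on the shorter side can be estimated from pairs of entries in a row (Cai et al., 2021; Cao et al., 2023). We recover both subspaces, uniformly in $\kappa$.

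### 1.3 Organization

Section 2 defines the model and the estimators. Section 3 presents the lower bound and its key lemmas, and Section 4 the upper bounds. Section 5 lists open questions. Complete proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, entrywise maximum and largest row norms. The projector onto the range of $A$ is $P_A$, and $P_A^\perp=I-P_A$. Total variation distance between laws is $\mathrm{TV}$. Constants $c,C>0$ may change between lines and depend only on $r$ and the incoherence bound $K$ below. In Section 3 and Appendices A and B they depend only on $r$.

## 2 Problem Setup

### 2.1 Model formulation with inexact side-information

The features have *effective dimension at most $d$* if
$$\mu_1a_1:=n_1\|X\|_{2,\infty}^2\le d,\qquad \mu_2a_2:=n_2\|Y\|_{2,\infty}^2\le d.$$
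In particular $a_1,a_2\le d$. Throughout, $d\le n_2\le n_1=n$, $n\ge3$ and $0<\delta\le1/2$.

**Definition 1.** The class $\mathcal L(\kappa,\delta)$ consists of the rank-$r$ matrices with condition number at most $\kappa$ whose left singular vectors satisfy
$$\|U\|_{2,\infty}\le\frac K{\sqrt{n_1}},\qquad \|P_X^\perp U\|\le\delta,\qquad \|P_X^\perp U\|_{2,\infty}\le\frac{K\delta}{\sqrt{n_1}},$$
and whose right singular vectors satisfy the same bounds with $Y$ and $n_2$.

This is the model of Yang and Ma's Theorem 2, including its row-wise misspecification condition, with $\kappa$ and $\delta$ read as upper bounds.

An estimator knows $X$, $Y$ and all parameters, observes $(\Omega,M)$, and returns two $r$-dimensional subspaces. Its loss is
$$\mathrm{err}=\max\{\|P_{\widehat U}-P_{U^\star}\|,\ \|P_{\widehat V}-P_{V^\star}\|\}.$$

The singular values of $P_XU^\star$ and $P_YV^\star$ are at least $\sqrt{1-\delta^2}$. Hence $L^\star_{\rm proj}$ is incoherent with constant $2K$, its $r$th singular value is at least $\frac34\sigma_{\min}$, and its singular subspaces are within $\delta$ of those of $L^\star$. If $\widehat U$ and $\widehat V$ contain the column and row spaces of a matrix $\widehat L$, then $\|P_{\widehat U}^\perp L^\star_{\rm proj}\|\le\|\widehat L-L^\star_{\rm proj}\|$, and likewise for $\widehat V$. Therefore
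$$\mathrm{err}\le\delta+\tfrac43\|\widehat L-L^\star_{\rm proj}\|/\sigma_{\min}.\tag{2}$$

### 2.2 Two estimators

**Incoherent least squares.** Let $\mathcal I$ be the set of matrices $UZV^\top$ with $Z\in\mathbb R^{r\times r}$, where $U$ and $V$ have $r$ orthonormal columns lying in the ranges of $X$ and $Y$, and have row norms at most $2K/\sqrt{n_1}$ and $2K/\sqrt{n_2}$. This set is closed and contains $L^\star_{\rm proj}$. The first estimator minimizes $\|\mathcal P_\Omega(L)-M\|_{\rm F}$ over $\mathcal I$ and returns the corresponding $U,V$.

**Exact fitting.** The second estimator returns the singular subspaces of any $\widehat L\in\mathcal L(\infty,\delta)$ with $\mathcal P_\Omega(\widehat L)=M$.

## 3 Lower Bound

### 3.1 Main Result

**Theorem 1.** *For each $r\ge2$ there are $C_0,c>0$ such that the following holds whenever $K,\kappa,d\ge C_0$. There exist features of effective dimension at most $d$, with $\mu_1,\mu_2\le C_0$, for which every estimator satisfies*
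$$\sup_{L^\star\in\mathcal L(\kappa,\delta)}\mathbb E\|P_{\widehat U}-P_{U^\star}\|\ \ge\ c\min\Big\{1,\ \frac{\kappa\delta}{\log^2n}\sqrt{\frac dm}\Big\}\qquad\text{if }m\le c\,m_c.$$
*If $m\le cd$, the left side is at least $c$.*

The proof is in Appendix A.

**Square matrices.** Here $m_c=n$. Once $\kappa\delta\ge\sqrt{n/d}\,\log^2n$, subspace recovery needs $\Omega(n)$ entries. The features then save at most a logarithmic factor, however small $\delta>0$ is.

**The projected target.** By (2), an estimate within $\eta\sigma_{\min}$ of $L^\star_{\rm proj}$ yields subspace error at most $\delta+3\eta$ after truncation to rank $r$. For small $\delta$, the obstruction therefore applies to every initializer that aims for such a neighborhood, including the one behind (1).

### 3.2 Analysis

The hard matrices have $k=r-1$ strong components and one weak component. A change in the weak component is hidden by a small change in the misspecification of the strong ones.

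A row with at most $k$ observations can absorb such a change in its own $k$ parameters. A row with more observations must pass the change to its columns, which is possible while these rows form a forest. This explains the scale $m_c$. The delicate rows have exactly $k$ observations, because their linear systems are nearly singular too often. We pass the worst of these to the columns as well.

For vectors $b_1,\dots,b_{n_2}\in\mathbb R^k$ and a set $J$ with $1\le|J|\le k$, let $b_J$ be the matrix with rows $b_j$, $j\in J$. Define $\psi_J=1/\sigma_{|J|}(b_J)$ and $\psi_\emptyset=0$.

**Lemma 1 (Column design).** *For $n_2\ge C$ there are points $(b_j,w_j)\in\{1\}\times[-1,1]^k$, $j\in[n_2]$, with $b_j\in\mathbb R^k$ and $w_j\in\mathbb R$, such that the matrix $\bar B$ with these rows has $\sigma_r(\bar B)\ge c\sqrt{n_2}$, and for every $j$,*
$$\sum_{J\ni j,\,|J|=s}\psi_J^2\le Cn_2^{s-1}\log n\quad(1\le s<k),\qquad \sum_{J\ni j,\,|J|=k}\psi_J\le Cn_2^{k-1}\log n.\tag{3}$$

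Fix this design. View $\Omega$ as a bipartite graph on rows and columns, and let $J_i$ be the set of columns observed in row $i$.

**Lemma 2 (Forest decomposition).** *If $m\le c\,m_c$, then with probability at least $1/2$ there is a set $F$ of rows such that:*

*(a) the edges incident to $F$ form a forest whose paths have length at most $C\log n$;*

*(b) $|J_i|\le k$ for all $i\notin F$, and $|\Omega|+\sum_{i\notin F}\psi_{J_i}^2\le Cm\log^2n$.*

We now randomize the strong part. Fix $\bar\alpha_i\in\{e_1,\,e_1+\frac14e_2,\dots,e_1+\frac14e_k\}$ for each row, and set
$$S_{ij}=s_j\langle\alpha_i,b_j\rangle,\qquad \alpha_i=\bar\alpha_i+\tau\xi_i,\qquad s_j=1+\tau\zeta_j.\tag{4}$$
All coordinates of the $\xi_i\in\mathbb R^k$ and all $\zeta_j\in\mathbb R$ are independent, with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. For $0<\tau\le c$, both $s_j$ and $S_{ij}$ lie in $[1/2,2]$. Columns are perturbed only by rescaling, so the conditioning secured in Lemma 1 is preserved.

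**Lemma 3 (Absorption).** *Fix $\Omega$ satisfying the conclusion of Lemma 2, and let $S_\Omega=(S_{ij})_{(i,j)\in\Omega}$. If $g^1,\dots,g^N\in\mathbb R^\Omega$ satisfy $\sum_l|g^l_{ij}|\le\eta$ for all $(i,j)\in\Omega$, then*
$$\sum_{l=1}^N\mathrm{TV}(S_\Omega,\,S_\Omega+g^l)^2\le C\,\frac{\eta^2}{\tau^2}\,m\log^4n.$$

These lemmas are proved in Appendix B.

**Proof sketch of Theorem 1.** Take $\tau\asymp\delta$ and add to $S$ a rank-one component of relative size $1/\kappa$. Perturb its left factor by $\omega$ on $N\asymp d$ disjoint sets of rows, with unknown signs. Lemma 3 applies with $\eta\asymp\omega/\kappa$. A constant fraction of the signs stays undetermined when $\omega^2m\log^4n\le c\kappa^2\delta^2d$, and this forces subspace error of order $\omega$.

## 4 Matching Upper Bounds

### 4.1 Main Result

Both theorems hold for arbitrary features of effective dimension at most $d$ and any fixed $L^\star\in\mathcal L(\kappa,\delta)$.

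**Theorem 2.** *If $m\ge Cd\log^2n$, then with probability $1-O(n^{-10})$ the incoherent least squares estimate exists and satisfies*
$$\|\widehat L-L^\star_{\rm proj}\|_{\rm F}\le C\delta\sigma_{\max}\sqrt{d\log n/m}.$$
*Consequently $\|\widehat L-L^\star\|_{\rm F}\le C\delta\|L^\star\|_{\rm F}$ and $\mathrm{err}\le\delta+C\kappa\delta\sqrt{d\log n/m}$.*

**Theorem 3.** *With probability $1-O(n^{-10})$, every exact fit satisfies*
$$\mathrm{err}\le C\big(\delta+\sqrt{m_c\log n/m}\big).$$

The proofs are in Appendices C and D.

### 4.2 Sample complexity

Let $m^\star$ be the infimum of the sample sizes at which, for all features of effective dimension at most $d$, some estimator has $\mathbb E\,\mathrm{err}\le\varepsilon$ throughout $\mathcal L(\kappa,\delta)$.

**Corollary 1.** *Fix $r\ge2$, $K\ge C_0$ and a sufficiently small $\varepsilon>0$, and let constants depend on $\varepsilon$ as well. If $\kappa,d\ge C$ and $\delta\le c$, then*
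$$\frac{c}{\log^4n}\ \le\ \frac{m^\star}{\min\{d(1+\kappa^2\delta^2),\,m_c\}}\ \le\ C\log^2n.$$

The left inequality combines the two parts of Theorem 1. The right one takes the better of Theorems 2 and 3.

**Cancelling the misspecification.** Suppose $n_1=n_2^2$, so that $m_c=n^{1-1/(2r)}$. At $m=Cm_c\log n$, almost all rows are empty, and $E_{\rm mis}$ cannot be learned on them. Theorem 3 nevertheless recovers a component that is arbitrarily weaker than $E_{\rm mis}$.

## 5 Discussion

Inexact side-information makes conditioning a statistical obstacle to subspace recovery, and the obstacle disappears at $m_c$. Two questions remain open.

- **Computation above $m_c$.** Can a polynomial-time method match Theorem 3 when $m_c\log n\ll m\ll n_1$?
- **Finer dependence.** We have not optimized the logarithms or the dependence on rank and incoherence. We also do not know whether the second term in Theorem 3 can be removed once $m\ge m_c\,\mathrm{polylog}\,n$.

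## References

- A. Agarwal, J. Choi and M. Yuan (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
- J. Bourgain (2014). An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*.
- C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices. *Ann. Statist.*
- J.-F. Cai, X. Lu and J. You (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- E. Candès and T. Tao (2010). The power of convex relaxation. *IEEE Trans. Inf. Theory*.
- S. Cao, P. Liang and G. Valiant (2023). One-sided matrix completion from two observations per row. *ICML*.
- Y. Chen (2015). Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*.
- K.-Y. Chiang, C.-J. Hsieh and I. Dhillon (2015). Matrix completion with noisy side information. *NeurIPS*.
- L. Ding and Y. Chen (2020). Leave-one-out approach for matrix completion. *IEEE Trans. Inf. Theory*.
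- A. Eftekhari, D. Yang and M. Wakin (2018). Weighted matrix completion and recovery with prior subspace information. *IEEE Trans. Inf. Theory*.
- I. Haviv and O. Regev (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- F. Király and L. Theran (2013). Error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. *NeurIPS*.
- A. Pajor and N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*.
- D. Pimentel-Alarcón, N. Boston and R. Nowak (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE JSTSP*.
- R. Pollack and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *Mathematika*.
- A. Singer and M. Cucuringu (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*
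- N. Srebro, N. Alon and T. Jaakkola (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Y. Yang and C. Ma (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
- P. Zilber and B. Nadler (2022). Inductive matrix completion: no bad local minima and a fast algorithm. *ICML*.

## A Proof of Theorem 1

**The features.** Split the rows into $a=\lfloor d/2\rfloor$ groups with sizes in $[n_1/(2a),2n_1/a]$. Let the columns of $X$ be the normalized group indicators, so $\mu_1\le2$. Let $Y$ be an orthonormal basis for the range of $\bar B$. By Lemma 1, $n_2\|Y\|_{2,\infty}^2\le C\le d$.

**The matrices.** Distribute the groups as evenly as possible among $r$ families, and let $R_1,\dots,R_r$ be the resulting sets of rows. Each has at least $cn_1$ elements. In (4), take $\bar\alpha_i=e_1+\frac14e_s$ on $R_s$ for $2\le s\le k$, and $\bar\alpha_i=e_1$ on $R_1\cup R_r$.

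Choose $N\ge cd$ disjoint pairs of groups $(G_l,G_l')$ inside $R_1$. For $\theta\in\{\pm1\}^N$ put
$$h_l=\frac{n_1}{a}\Big(\frac{\mathbf 1_{G_l}}{|G_l|}-\frac{\mathbf 1_{G_l'}}{|G_l'|}\Big),\qquad h_\theta=\sum_l\theta_lh_l,\qquad u=\mathbf 1_{R_r}+\omega h_\theta.$$
The nonzero entries of $h_l$ have magnitude in $[1/2,2]$ and sum to zero. Let $A$ have rows $(\alpha_i,u_i)$ and let $B$ have rows $(s_jb_j,w_j)$. With $\gamma=C_0/\kappa\le1$ and $\tau=c_1\delta$, define
$$L^\star=A\,\mathrm{diag}(1,\dots,1,\gamma)\,B^\top,\qquad\text{so that}\qquad L^\star_{ij}=S_{ij}+\gamma u_iw_j.$$
The constants $c_1$ and $c_2$ will be small, chosen in that order, and $\omega\le c_2$.

**Membership in the class.** Let $\bar A$ be the value of $A$ at $\tau=\omega=0$. Its rows take $r$ fixed, linearly independent values, each at least $cn_1$ times. The rows of $A-\bar A$ have norm $O(\tau+\omega)$, and those of $B-\bar B$ have norm $O(\tau)$. Hence all singular values of $A$ and $B$ are of order $\sqrt{n_1}$ and $\sqrt{n_2}$, respectively.

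It follows that $L^\star$ has rank $r$ and condition number at most $C/\gamma\le\kappa$. Also $U^\star=AT$ and $V^\star=BT'$ with $\|T\|\le C/\sqrt{n_1}$ and $\|T'\|\le C/\sqrt{n_2}$, which gives incoherence.

The columns of $\bar A$ and the vector $u$ lie in the range of $X$, and $P_X$ averages within groups. So the rows of $P_X^\perp A$ have norm $O(\tau)$. The entries of $P_Y$ are $O(1/n_2)$, so the same holds for $P_Y^\perp B=P_Y^\perp(B-\bar B)$. Multiplying by $T$ and $T'$ gives the remaining conditions of Definition 1 when $c_1$ is small. Thus every realization lies in $\mathcal L(\kappa,\delta)$.

**Testing the signs.** We use Assouad's method with $\theta$ uniform. Flipping $\theta_l$ translates the data by $\pm g^l$, where $g^l_{ij}=2\gamma\omega h_l(i)w_j$. Given $\Omega$ and the other signs, the two laws are at distance $\mathrm{TV}_l=\mathrm{TV}(S_\Omega,S_\Omega+g^l)$. Moreover $\sum_l|g^l_{ij}|\le4\gamma\omega$.

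If $m\le c\,m_c$, choose
$$\omega=c_2\min\Big\{1,\frac{\kappa\delta}{\log^2n}\sqrt{\frac dm}\Big\}.$$
Lemmas 2 and 3 give $\sum_l\mathrm{TV}_l^2\le N/4$ with probability at least $1/2$.

If $m\le cd$, choose $\omega=c_2$. We have $\mathrm{TV}_l=0$ unless a row in the support of $h_l$ is observed, so $\sum_l\mathrm{TV}_l^2\le|\Omega|$. Markov's inequality gives the same conclusion.

On this event the average of the $\mathrm{TV}_l$ is at most $1/2$, and any guess of $\theta_l$ errs with probability at least $(1-\mathrm{TV}_l)/2$. So any guess of $\theta$ has an expected fraction of errors at least $1/8$, unconditionally.

Given an estimate $\widehat h$, guess $\theta_l$ by the sign of $\langle\widehat h,h_l\rangle$. Each error contributes at least $\|h_l\|^2\ge cn_1/d$ to $\|\widehat h-h_\theta\|^2$. Since $\sqrt x\ge x$ on $[0,1]$,
$$\mathbb E\|\widehat h-h_\theta\|\ge c_3\sqrt{n_1},\tag{5}$$
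where $c_3$ does not depend on $c_1,c_2$.

**From subspaces to signs.** Set $\widehat h=-\omega^{-1}P_{\widehat U}^\perp\mathbf 1_{R_r}$. Since $u$ lies in the column space of $L^\star$,
$$-\omega^{-1}P_{U^\star}^\perp\mathbf 1_{R_r}=h_\theta-P_{U^\star}h_\theta.$$
Since $\bar A^\top h_\theta=0$, we have $\|P_{U^\star}h_\theta\|\le\|(A-\bar A)^\top h_\theta\|/\sigma_r(A)\le C(\tau+\omega)\sqrt{n_1}$. Therefore
$$\|\widehat h-h_\theta\|/\sqrt{n_1}\le\omega^{-1}\|P_{\widehat U}-P_{U^\star}\|+C(\tau+\omega).$$
For small $c_1,c_2$, (5) gives $\mathbb E\|P_{\widehat U}-P_{U^\star}\|\ge c_3\omega/2$. The worst-case risk is at least this average. ∎

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

Draw $2n_2$ independent uniform points $(b_j,w_j)$ from $\{1\}\times[-1,1]^k$. We will keep half of them.

Let $2\le s=|J|\le k$ and $j\in J$. Let $W$ be the span of the other vectors indexed by $J$, and let $b'$ be one of them. If $y\in W$ is within $x\le1$ of $b_j$, then $y+(1-y_1)b'\in W$ has first coordinate $1$ and is within $Cx$ of $b_j$. So the last $k-1$ coordinates of $b_j$ are within $Cx$ of an affine subspace of dimension at most $s-2$. This has conditional probability at most $Cx^{k-s+1}$.

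The diagonal entries of $(b_Jb_J^\top)^{-1}$ are the inverse squared distances from each row to the span of the others, and their sum bounds $\psi_J^2$. Hence
$$\mathbb P(\psi_J>t)\le Ct^{-(k-s+1)}\qquad(t\ge1).$$
This also holds for $s=1$, where $\psi_J\le1$.

With probability at least $0.9$, all $\psi_J$ are at most $Cn_2^k$. After truncation at that level, $\psi_J^2$ has mean $O(\log n)$ for $s<k$, and $\psi_J$ has mean $O(\log n)$ for $s=k$. By Markov's inequality, each $j$ violates the truncated form of (3) with probability at most $0.01$. So with probability at least $0.88$, at least $n_2$ points satisfy (3). Keep $n_2$ of these; deleting points only decreases the sums.

For every unit $x\in\mathbb R^r$, the slab $\{z:|\langle x,z\rangle|\le c\}$ has probability at most $1/8$. Indeed, either $|x_s|\ge1/(4r)$ for some $s\ge2$, in which case $\langle x,z\rangle$ has bounded density, or $|\langle x,z\rangle|\ge1/2$ always. Slabs form a VC class. By the uniform law of large numbers, for $n_2\ge C$, with probability at least $0.9$ every such slab contains at most $n_2/2$ of the drawn points. Then $\sigma_r(\bar B)\ge c\sqrt{n_2/2}$. ∎

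### B.2 Proof of Lemma 2

Put $q=n_2p=m/n_1$ and $\rho=(m/m_c)^r=n_1q^r/n_2$. Then $\rho$ is at most a small constant, and $q\le1$.

**Heavy rows.** Call row $i$ *heavy* if $|J_i|\ge r$. The probability that a given row is heavy and contains two given columns is at most $p^2q^{r-2}=\rho/(n_1n_2)$. Rows are independent. So the expected number of cycles through $\ell$ rows, all heavy, is at most $\rho^\ell$. The expected number of such paths joining two given columns is at most $\rho^\ell/n_2$.

Summing the first bound over $\ell\ge2$ and using the second at $\ell=\lceil\log n\rceil+1$, we find that with probability $1-O(\rho)$ the heavy rows form a forest with paths of length $O(\log n)$.

Write $j\sim j'$ if $j=j'$ or the two columns are connected through heavy rows, and call the equivalence classes *clusters*. Then
$$\mathbb P(j\sim j')\le2\rho/n_2\qquad(j\ne j').\tag{6}$$
This bound remains valid after conditioning on the sets $J_i$ of one or two non-heavy rows.

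If $k=1$, let $F$ be the heavy rows. Every other row has $\psi_{J_i}^2=|J_i|$, and Markov's inequality for $|\Omega|$ finishes the proof. Assume now that $k\ge2$.

**The choice of $F$.** Call a row *critical* if $|J_i|=k$. Call a critical row *looped* if two of its columns share a cluster. Order the critical rows by decreasing $\psi_{J_i}$, breaking ties by index. Select a critical row if it is not looped and precedes all other critical rows that meet any of its clusters. Let $F$ consist of the heavy and selected rows.

A selected row joins $k$ distinct clusters, and no cluster meets two selected rows. This proves (a).

**The remaining rows.** By (3), the rows with $|J_i|<k$ contribute to $\sum_{i\notin F}\psi_{J_i}^2$ an expected amount at most
$$C\sum_{1\le s<k}n_1q^s\log n\le Cm\log n.$$
For the critical rows, define
$$\Psi=\max_j\sum_{J\ni j,\,|J|=k}n_1p^k\psi_J\ \le\ C\,\frac{n_1q^k}{n_2}\log n.$$
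Because $k\ge2$,
$$n_2\Psi^2\le C\rho\,n_1q^{k-1}\log^2n\le Cm\log^2n.\tag{7}$$

If a critical row $i$ is neither selected nor looped, it shares a cluster with an earlier critical row $i'$, so $\psi_{J_i}^2\le\psi_{J_i}\psi_{J_{i'}}$. Sum over all $i\ne i'$ and all $j\in J_i$, $j'\in J_{i'}$ with $j\sim j'$. By independence and (6), the expected contribution of these rows is at most
$$\Psi^2\big(n_2+n_2^2\cdot2\rho/n_2\big)\le2n_2\Psi^2.$$

For the looped rows, (6) gives $\mathbb E\sum_{i\text{ looped}}\psi_{J_i}\le n_2\Psi\cdot2k^2\rho/n_2\le C\Psi$. Their contribution to $\sum\psi_{J_i}^2$ is at most the square of $\sum_{i\text{ looped}}\psi_{J_i}$.

Apply Markov's inequality to these three expectations and to $|\Omega|$, each with failure probability $0.1$. Together with (7), this proves (b). ∎

### B.3 Proof of Lemma 3

We use integration by parts against the prior, as in the van Trees inequality and Malliavin calculus. Give each vertex $\nu$ its variable $z_\nu$, which is $\alpha_i$ for a row and $s_j$ for a column, with density $\pi_\nu$.

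**A vector field.** Fix $g\in\mathbb R^\Omega$. We construct a field $v=(v_\nu)$ along which $S_\Omega$ has derivative $g$.

Regard all columns as vertices of the forest, and root each tree at a column. Set $\lambda_\nu=0$ at the roots, and define the other values by
$$\lambda_i+\lambda_j=g_{ij}/S_{ij}\qquad\text{on each forest edge }(i,j).$$
Put $v_\nu=\lambda_\nu z_\nu$ on the forest. For $i\notin F$, put
$$v_i=b_{J_i}^{\dagger}\big(g_{ij}/s_j-\lambda_j\langle\alpha_i,b_j\rangle\big)_{j\in J_i},$$
where the pseudoinverse $b_{J_i}^\dagger$ is a right inverse of norm $\psi_{J_i}$. Set $v_i=0$ if $J_i$ is empty. The derivative of $S_{ij}$ along $v$ is $\lambda_jS_{ij}+s_j\langle v_i,b_j\rangle$, which equals $g_{ij}$ for every $(i,j)\in\Omega$.

Let $\Gamma_\nu(g)$ be the sum of $|g_e|$ over the edges on the path from $\nu$ to its root. Since $S_{ij},s_j\in[1/2,2]$, the field is smooth near the support of $z$, and
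$$\|v_\nu\|+|\mathrm{div}_{z_\nu}v_\nu|\le CD_\nu(g),\qquad D_\nu(g)=\begin{cases}\Gamma_\nu(g),&\nu\text{ in the forest},\\ \psi_{J_i}\sum_{j\in J_i}(|g_{ij}|+\Gamma_j(g)),&\nu=i\notin F.\end{cases}$$

**Integration by parts.** Let $T_\nu=\mathrm{div}_{z_\nu}v_\nu+\langle v_\nu,\nabla\log\pi_\nu\rangle$. The densities are $C^1$ and vanish on the boundary of their supports. For any smooth $\phi$ with $|\phi|\le1$,
$$\frac{d}{dt}\mathbb E\,\phi(S_\Omega+tg)=\mathbb E\langle\nabla_z[\phi(S_\Omega+tg)],v\rangle=-\mathbb E\Big[\phi(S_\Omega+tg)\sum_\nu T_\nu\Big].$$
Integrating over $t\in[0,1]$ gives $\mathrm{TV}(S_\Omega,S_\Omega+g)^2\le\mathbb E(\sum_\nu T_\nu)^2$.

Order the forest vertices with parents before children, and put the other rows last. Then $T_\nu$ depends only on $z_\nu$ and earlier variables. Its conditional mean given the earlier variables is $\int\mathrm{div}_{z_\nu}(\pi_\nu v_\nu)\,dz_\nu=0$. So the $T_\nu$ are orthogonal. Each scalar coordinate has Fisher information $10/\tau^2$, and therefore
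$$\mathrm{TV}(S_\Omega,S_\Omega+g)^2\le C\tau^{-2}\sum_\nu D_\nu(g)^2.$$

**Summing over $l$.** By Lemma 2(a), $\sum_l\Gamma_\nu(g^l)\le C\eta\log n$. Thus $\sum_lD_\nu(g^l)^2\le(\sum_lD_\nu(g^l))^2$ is at most $C\eta^2\log^2n$ on the forest, and at most $C\psi_{J_i}^2\eta^2\log^2n$ for $i\notin F$. Roots contribute nothing, and there are at most $|\Omega|$ other forest vertices. Lemma 2(b) completes the proof. ∎

## C Proof of Theorem 2

**Lemma 4.** *Fix $L_0\in\mathcal I$. If $m\ge Cd\log^2n$, then with probability $1-O(n^{-10})$,*
$$p^{-1}\|\mathcal P_\Omega(L-L_0)\|_{\rm F}^2\ge\tfrac1{100}\|L-L_0\|_{\rm F}^2\qquad\text{for all }L\in\mathcal I.$$

*Proof.* We cover the normalized differences entrywise and then count level sets. The counting follows an idea of Bourgain (2014) and Haviv and Regev (2016).

**Covering.** Let $\mathcal B_X=\{\sqrt{n_1}Xz:\|z\|\le2\}$, and define $\mathcal B_Y$ similarly. Their elements have entries bounded by $2\sqrt d$.

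The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that the Euclidean unit ball has a $t$-net, in any norm $\|\cdot\|_*$, of log-cardinality at most $C(\mathbb E\|g\|_*)^2/t^2$, where $g$ is standard Gaussian. Hence $\mathcal B_X$ and $\mathcal B_Y$ have entrywise $t$-nets of log-cardinality at most $Cd\log n/t^2$.

Write $L_0=U_0Z_0V_0^\top$. For $L\ne L_0$, put $D=(L-L_0)/\|L-L_0\|_{\rm F}$ and $f=\sqrt{n_1n_2}\,D$. Decompose
$$f=P_{U_0}f+P_{U_0}^\perp fP_{V_0}+P_{U_0}^\perp fP_{V_0}^\perp.$$
Each of the first two pieces is a sum of $r$ outer products. In each product one factor is fixed and bounded entrywise by $2K$, and the other lies in $\mathcal B_X$ or $\mathcal B_Y$.

For the third piece, take the SVD $L/\|L-L_0\|_{\rm F}=\sum_s\lambda_su_sv_s^\top$ with $\lambda_s>0$. The piece equals $\sum_sx_sy_s^\top/\lambda_s$, where
$$x_s=\sqrt{n_1}\lambda_sP_{U_0}^\perp u_s=\sqrt{n_1}P_{U_0}^\perp Dv_s,$$
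and $y_s$ is defined symmetrically. The second expression shows $x_s\in\frac12\mathcal B_X$, and the first shows $\|x_s\|_\infty\le4K\lambda_s$. After rounding $\lambda_s$ up to a power of two and rescaling $x_s$, each summand has the form
$$xy^\top/\lambda,\qquad x\in\mathcal B_X,\quad y\in\mathcal B_Y,\quad \lambda\in2^{\mathbb Z},\quad \|x\|_\infty,\|y\|_\infty\le4K\lambda.$$

Its entries are bounded by $\min\{16K^2\lambda,\,8K\sqrt d,\,4d/\lambda\}$. At accuracy $t\ge c$, it can therefore be replaced by zero except for $O(\log n)$ values of $\lambda$. For those values, replace $x$ and $y$ by $t$-net points clipped to $[-4K\lambda,4K\lambda]$. This changes the entries by at most $8Kt$.

Thus $\|f\|_\infty\le C_1\sqrt d$. For $\frac12\le t\le C_1\sqrt d$, the set of all $f$ has a deterministic entrywise $(t/4)$-net of log-cardinality at most $Cd\log n/t^2$.

**Level sets.** For a fixed set $T$ of entries, $\mathbb Ee^{-|\Omega\cap T|}\le e^{-p|T|/2}$. So $|\Omega\cap T|\ge p|T|/2-y$ except with probability $e^{-y}$. Apply this to $T=\{|\tilde f|\ge3t/4\}$, for each power of two $t\in[\frac12,C_1\sqrt d]$ and each net point $\tilde f$. A union bound gives, for all $f$ and all these $t$,
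$$|\Omega\cap\{|f|\ge t/2\}|\ge\tfrac p2|\{|f|\ge t\}|-Cd\log n/t^2.$$
Multiply by $t^2$ and sum over $t$. Since $\sum_{i,j}f_{ij}^2=n_1n_2$,
$$6\sum_{(i,j)\in\Omega}f_{ij}^2\ \ge\ \frac p8\sum_{|f_{ij}|\ge1/2}f_{ij}^2-Cd\log^2n\ \ge\ \frac{3m}{32}-Cd\log^2n.$$
Dividing by $6m$ proves the lemma. ∎

**Proof of Theorem 2.** Take $L_0=L^\star_{\rm proj}$. On the event of Lemma 4 the objective is coercive on $\mathcal I$, so a minimizer exists. Let $D=\widehat L-L_0$. Optimality gives $\|\mathcal P_\Omega D\|_{\rm F}^2\le2\langle\mathcal P_\Omega E_{\rm mis},D\rangle$. Since $D=P_XDP_Y$ has rank at most $2r$, Lemma 4 yields
$$\|D\|_{\rm F}\le C\|p^{-1}X^\top\mathcal P_\Omega(E_{\rm mis})Y\|.$$

We bound the right side as Yang and Ma do. From
$$E_{\rm mis}=P_X^\perp U^\star\Sigma^\star V^{\star\top}+P_XU^\star\Sigma^\star(P_Y^\perp V^\star)^\top$$
we get $\|E_{\rm mis}\|_\infty\le C\delta\sigma_{\max}/\sqrt{n_1n_2}$ and $\|E_{\rm mis}\|_{\rm F}\le2\delta\|L^\star\|_{\rm F}$.

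Because $X^\top E_{\rm mis}Y=0$, the matrix in question is a sum of independent centered terms. They have norm at most $R=C\delta\sigma_{\max}d/m$, and both matrix variances of the sum are at most $v=C\delta^2\sigma_{\max}^2d/m$. The matrix Bernstein inequality (Tropp, 2012) bounds its norm by $C(\sqrt{v\log n}+R\log n)$ with probability $1-O(n^{-10})$. This proves the first claim. The others follow from the triangle inequality and (2). ∎

## D Proof of Theorem 3

Let $\beta=C_2m_c\log n/m$, with $C_2$ a large constant. We may assume that $\delta$ and $\beta$ are below a small constant, since otherwise the claim is trivial. In particular $m\ge m_c$.

In this appendix, $u_i$, $v_j$ and $b_j$ denote the rows of $\sqrt{n_1}U^\star$, $\sqrt{n_2}V^\star$ and $V^\star\Sigma^\star/\sqrt{n_1}$, so that $L^\star_{ij}=\langle u_i,b_j\rangle$. Hats denote the same quantities for $\widehat L$. For $J\in[n_2]^r$, the $r\times r$ matrices $b_J$ and $v_J$ collect the rows indexed by $J$. Let $x_i$ be the $i$th row of $X$, and let $H=\sqrt{n_1}X^\top\widehat U$.

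Say that $(H,\widehat b)$ *accepts* a pair $(i,J)$ if some $y\in\mathbb R^r$ satisfies
$$\widehat b_Jy=b_Ju_i,\qquad\|y-H^\top x_i\|\le K\delta.\tag{8}$$
An exact fit accepts every fully observed pair, with $y=\widehat u_i$. The test involves at most $2rn_2$ real parameters, although $\widehat L$ has about $rn_1$.

### D.1 Exact fits accept most pairs

We count sign patterns, as Srebro et al. (2004) do. By quantifier elimination, (8) is a Boolean combination of $O(1)$ polynomial sign conditions of degree $O(1)$ in $(H,\widehat b)$. A family of $N$ polynomials of degree at most $\ell$ in $D\le N$ variables has at most $(8e\ell N/D)^D$ sign patterns (Warren, 1968; Pollack and Roy, 1993). There are at most $n^{r+1}$ pairs, so the set of rejected pairs takes at most $\exp(Cn_2\log n)$ values.

Let $q=n_2p$ and $T=\lceil q\rceil$. For each row, in each of $T$ rounds, draw a Poisson$(q/T)$ number of independent uniform columns. Each entry is hit independently with probability $1-e^{-p}\le p$, so we may couple the hits to lie in $\Omega$.

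A round with at least $r$ draws supplies a fully observed pair $(i,J)$, where $J$ consists of its first $r$ draws and is uniform. This happens with probability $\pi\ge c(q/T)^r$. If $q\le1$, then $n_1T\pi\ge cn_2(m/m_c)^r$. If $q>1$, then $n_1T\pi\ge cm$. In both cases $n_1T\pi\ge cn_2m/m_c$.

A fixed set of pairs of density greater than $\beta$ therefore contains no fully observed pair with probability at most $\exp(-c\beta n_2m/m_c)$. By a union bound, with probability $1-O(n^{-10})$ every exact fit rejects at most a fraction $\beta$ of all pairs. We work on this event.

### D.2 The column space

Let $\beta_J$ be the fraction of rows $i$ for which $(i,J)$ is rejected. Below, $\mathbb E_J$ averages over uniform $J\in[n_2]^r$, so $\mathbb E_J\beta_J\le\beta$. Put $\Delta_J=\det v_J$ and $\widehat\Delta_J=\det\widehat v_J$. Both are bounded in magnitude by $K^r$, and the Cauchy–Binet formula gives
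$$\mathbb E_J\Delta_J^2=\mathbb E_J\widehat\Delta_J^2=r!,\qquad\mathbb E_J\Delta_J\widehat\Delta_J=r!\det(\widehat V^\top V^\star).\tag{9}$$

Call $J$ *good* if $\beta_J\le c_4$, for a small constant $c_4\le1/(2K^2)$. For good $J$,
$$\frac1{n_1}\sum_{i:\,(i,J)\text{ accepted}}u_iu_i^\top\succeq\tfrac12I.\tag{10}$$
If $b_J$ is invertible, (8) and (10) show that $\widehat b_J$ is onto, and hence invertible.

Now let $J$ be good with $\widehat b_J$ invertible, and set $G_J=\widehat b_J^{-1}b_J$. Accepted rows satisfy $\|G_Ju_i-\widehat u_i\|\le2K\delta$. With (10), this gives $\|G_J\|\le C$. Each rejected row then has $\|G_Ju_i-\widehat u_i\|\le C$, and so
$$\|U^\star G_J^\top-\widehat U\|_{\rm F}\le C(\delta+\sqrt{\beta_J}).\tag{11}$$
The right side is less than one, so $G_J$ and $b_J$ are invertible. Thus, for good $J$, the determinants $\Delta_J$ and $\widehat\Delta_J$ vanish together or not at all.

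By (9), a constant fraction of the tuples have $\Delta_J\ne0$. One of these has $\beta_J\le C\beta\le c_4$. Applying (11) to it gives
$$\|P_{\widehat U}-P_{U^\star}\|\le C(\delta+\sqrt\beta).$$

### D.3 The row space

Comparing $\widehat b$ with $b$ directly would cost a factor of $\kappa$. We compare determinants instead, because the singular values enter them only through one scalar.

By Section D.2, the matrix $Q=\widehat U^\top U^\star$ has singular values in $[1/2,1]$. For good $J$ with $\Delta_J\neq0$, (11) gives $\|G_J-Q\|\le C(\delta+\sqrt{\beta_J})$. Taking determinants in $\widehat b_JG_J=b_J$ yields
$$\widehat\Delta_J=t\,\Delta_J(1+e_J),\qquad t=\frac{\det\Sigma^\star}{\det\widehat\Sigma\,\det Q},\qquad|e_J|\le C(\delta+\sqrt{\beta_J})\le\tfrac12.$$
For the other good tuples this holds with $e_J=0$.

The tuples that are not good have density at most $\beta/c_4$. By (9), $r!\ge\frac{t^2}4(r!-C\beta)$, so $|t|\le3$. Hence
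$$\mathbb E_J(\widehat\Delta_J-t\Delta_J)^2\le C(\delta^2+\beta).$$
By (9) again, the left side is at least $r!\,(1-\det(\widehat V^\top V^\star)^2)$. The squared determinant is the product of the squared cosines of the principal angles, so it is at most $1-\|P_{\widehat V}-P_{V^\star}\|^2$. Therefore $\|P_{\widehat V}-P_{V^\star}\|\le C(\delta+\sqrt\beta)$. ∎
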